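# Optimal Condition-Free Convergence Rates for Weighted Non-Negative Least Squares with Implicit Points

Claude

*Autonomous unpublished manuscript*

In the non-negative least-squares (NNLS) problem with implicit points, a target is projected onto the cone of a finite subset of $\mathbb R^n$ that is accessible only through an optimization subproblem. Fattahi, Dasu, and Ahmadi proved that, when the weighted points have non-negative inner products, a Frank-Wolfe method gives upper and lower bounds with error $O(R^2/k)$ after $k$ subproblems. Their constant $R$ is unbounded even in fixed dimension. We replace $R^2$ by a parameter $\nu\le\min\{n,R^2\}$ and determine the optimal rate. First, we obtain a certified relative gap of $4\nu/(k+2)$ with $O(n)$ extra operations per iteration. Second, we reach a relative gap $\varepsilon$ with $O(n\ln(1+\nu/(n\varepsilon)))$ subproblems, which is $O(n\ln(1+1/\varepsilon))$ regardless of the data. A variant removes the inner-product assumption and covers every pointed cone. Third, we prove a matching lower bound for deterministic methods. Finally, we show that the original algorithm can need $2^{\Omega(\sqrt n)}$ iterations to reach constant accuracy on binary instances, where $O(n)$ now suffice.

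*Keywords:* Non-Negative Least-Squares, Frank-Wolfe, Column Generation, Oracle Complexity.

## 1. Introduction

The NNLS problem asks for the point of a finitely generated cone that is nearest to a given target. Fattahi et al. (2019), henceforth FDA, study the version in which the generators are exponentially many and implicitly described, for example as the feasible configurations of a car. Each new generator is found by solving a mixed-integer program. We therefore measure a method by the number of such subproblems it solves.

FDA assume that the weighted generators have pairwise non-negative inner products, and they apply a fully corrective Frank-Wolfe method to a section of the cone. Their main results (Theorems 3 and 4) bound the errors of the upper and lower bounds by $8R^2/(k+2)$ and $27R^2/(k+2)$, the latter only after an instance-dependent number of iterations. Here $R$ is the largest norm of a generator after it is scaled onto the section. As FDA point out, this constant can be arbitrarily large and the inner-product assumption is restrictive.

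Several other results apply to the problem. Corrective greedy methods converge linearly, at rates governed by a pyramidal or cone width that can be arbitrarily small (Lacoste-Julien and Jaggi 2015, Locatello et al. 2017). Diakonikolas et al. (2022) showed that non-negative data permit guarantees free of matrix constants, but their iteration count grows with the number of generators. Dadush et al. (2022) give a Frank-Wolfe method for separation oracles whose count is of order $1/\varepsilon^2$.

Cutting-plane methods are the closest competitors. The standard bound for the method of Vaidya (1996), applied to the dual of the cone problem and combined with Lemma 1 below, is $O(n\ln(n/\varepsilon))$. A recent preprint (arXiv:2612.37288) uses a regularized determinant to obtain optimal bounds in all dimensions for Lipschitz and smooth convex minimization. Thus, the idea of interpolating between dimension-free and cutting-plane rates is not new here. Using such a Lipschitz bound directly, to locate a ball of nearly optimal dual points of radius $\varepsilon/\sqrt\nu$, leads to $\nu/\varepsilon^2$ where we obtain $\nu/\varepsilon$.

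We show that the number of subproblems needed for accuracy $\varepsilon$ is
$$\Theta\Big(n\ln\Big(1+\frac{\nu}{n\varepsilon}\Big)\Big),$$
where $\nu$ measures the aperture of the cone and is at most $n$ under the assumption of FDA. The upper bound holds for a gap that the algorithm itself certifies, and no algorithm below needs to know $\nu$ or $R$.

We borrow several ideas. The quantity $1/\sqrt\nu$ is the margin in the analysis of the perceptron (Novikoff 1962). Scaling a step by the size of the returned point is the width-reduction device of Garg and Könemann (2007). Our master problem is a regularized form of the method of inscribed ellipsoids (Tarasov et al. 1988), and its objective resembles that of Gaussian margin machines (Crammer et al. 2009). Our lower bound combines a resisting oracle (Nemirovski and Yudin 1983) with the usual sparsity argument (Jaggi 2013).

Section 2 sets up the problem, and section 3 describes the algorithms. Section 4 proves their convergence rates. Section 5 constructs the worst-case instances, and section 6 closes the paper.

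## 2. Problem Description

Let $\mathbb Y\subset\mathbb R^n$ be a finite set with a nonzero element, let $W$ be an invertible matrix, and let $\hat z\ne0$. We write $CC$ and $CH$ for conic and convex hulls, and $\|\cdot\|$ for the Euclidean norm. Put $b:=W\hat z$. We scale $\hat z$ so that $\|b\|=1$; hence, all objective values are in units of $\|W\hat z\|^2$. The NNLS problem and the surrogate problem of FDA are:
$$\text{(P1):}\quad \min\ h(z)=\|Wz-b\|^2\quad\text{s.t. } z\in CC(\mathbb Y),$$
$$\text{(P2):}\quad \min\ f(z)=\|z-b\|^2\quad\text{s.t. } z\in CC(W\mathbb Y),\ b^Tz=1 .$$
Their optimal values are $h^*$ and $f^*$. Unless stated otherwise, we make the assumption of FDA.

**Assumption (i).** $(Wy)^T(Wy')\ge0$ for all $y,y'\in\mathbb Y$.

Define $\mathcal A:=\{Wy/(b^TWy): y\in\mathbb Y,\ b^TWy>0\}$. If $\mathcal A$ is empty, then $0$ solves (P1). Otherwise, like FDA, we suppose that a starting point $a^{(0)}\in\mathcal A$ is given. The subproblem is
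$$\mathcal M(w):\quad \min_{a\in\mathcal A}\ a^Tw .$$
When $w$ is a positive multiple of a feasible point $z$ of (P2), this is the subproblem of FDA at $z$. Their constant is $R^2$, where $R:=\max_{a\in\mathcal A}\|a\|$.

For a finite set $S$, let $\zeta(S):=\max\{b^Tz: z\in CC(S),\ \|z\|\le1\}$. The projection $\bar z$ of $b$ onto $CC(S)$ satisfies the standard relations
$$\|\bar z\|=\zeta(S),\qquad \|\bar z-b\|^2=1-\zeta(S)^2,\qquad a^T(\bar z-b)\ge0\quad(a\in S).\tag{1}$$
For nonempty $S\subseteq\mathcal A$, let $\rho(S):=\min_{z\in CH(S)}\|z\|=1/\zeta(S)$, and put $\rho:=\rho(\mathcal A)\ge1$.

A feasible point $z$ of (P2) has $f(z)=\|z\|^2-1$. It can be written as $tx+v$, where $x\in CH(\mathcal A)$, $t\ge1$, and $v$ is a non-negative combination of points $Wy$ with $b^TWy\le0$. Assumption (i) gives $\|z\|\ge\|x\|$. Hence, $f^*=\rho^2-1$ and $h^*=1-1/\rho^2$.

If $a$ solves $\mathcal M(w)$ with $w\neq0$, then $a^Tw/\|w\|\le\rho$ by the Cauchy-Schwarz inequality. Any $\ell\in[0,\rho]$ gives the lower bound $\mathcal L:=\ell^2-1\le f^*$. We define the *relative gap* of $z$ and $\ell$ as
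$$g:=\frac{f(z)-\mathcal L}{1+f(z)}=1-\frac{\ell^2}{\|z\|^2}.$$
This gap controls both problems. For (P2), we have $f(z)-\mathcal L\le(1+f^*)g/(1-g)$ when $g<1$. For (P1), the feasible point $W^{-1}z/\|z\|^2$ has error
$$h-h^*=1/\rho^2-1/\|z\|^2\le g.\tag{2}$$

For a finite set $S$ of nonzero vectors, define
$$\nu(S):=\min\{\|u\|^2:\ a^Tu\ge\|a\|\ \text{ for all } a\in S\}.$$
This quantity is nondecreasing in $S$, is at least 1 for nonempty $S$, and is finite exactly when $CC(S)$ is pointed. We put $\nu:=\nu(\mathcal A)$ and $\bar\nu:=\nu(W\mathbb Y\setminus\{0\})\ge\nu$.

**Lemma 1.** *Under Assumption (i), $\bar\nu\le n$. Moreover, $\nu(S)\le R^2/\rho(S)^2$ for all nonempty $S\subseteq\mathcal A$.*

*Proof.* Let $v$ be the point of minimum norm in the convex hull of the unit vectors $Wy/\|Wy\|$, $y\neq0$. If $v$ has convex coefficients $\pi_j$, then $\|v\|^2\ge\sum_j\pi_j^2>0$ by Assumption (i). Since $v$ lies on a supporting hyperplane, Carathéodory's theorem provides a representation with at most $n$ terms. Thus, $\|v\|^2\ge1/n$. By the optimality of $v$, the vector $u=v/\|v\|^2$ is feasible in the definition of $\bar\nu$.

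Next, let $z$ attain $\rho(S)$. Then $a^Tz\ge\|z\|^2$ for $a\in S$, so $u=Rz/\|z\|^2$ is feasible in the definition of $\nu(S)$. □

The parameter can be much smaller than $n$. If $W=I$ and every nonzero $y\in\mathbb Y\subseteq\{0,1\}^n$ has at least $r$ ones, then $u=(1,\dots,1)/\sqrt r$ shows that $\bar\nu\le n/r$.

## 3. Solution Methodology

The algorithm of FDA always solves $\mathcal M$ at the best known point. We keep the subproblem and change the point at which it is solved. Subsection 3.1 gives a simple rule, subsection 3.2 gives an optimal one, and subsection 3.3 removes Assumption (i).

### 3.1. A Normalized Frank-Wolfe Algorithm

Algorithm 1 uses the usual linearly increasing Frank-Wolfe weights, but applies them to points scaled to unit length.

**Algorithm 1.**

1. Set $w^{(0)}:=a^{(0)}/\|a^{(0)}\|$ and $\ell_0:=0$.
2. For $k=1,2,\dots$:
   - Let $a^{(k)}$ solve $\mathcal M(w^{(k-1)})$.
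   - Set $\ell_k:=\max\{\ell_{k-1},\ a^{(k)T}w^{(k-1)}/\|w^{(k-1)}\|\}$.
   - Set $w^{(k)}:=w^{(k-1)}+(k+1)\,a^{(k)}/\|a^{(k)}\|$.

The point $x^{(k)}:=w^{(k)}/(b^Tw^{(k)})$ is feasible for (P2). Apart from the subproblem, an iteration takes $O(n)$ operations.

### 3.2. An Algorithm with a Regularized Master Problem

For a positive definite matrix $X$, let $D(X):=\operatorname{tr}X-\ln\det X-n\ge0$. Given $\theta\ge0$ and a set $S$ with $\nu(S)<\infty$, the master problem is:
$$G(S,\theta):=\min_{w,\ X\succ0}\ \|w\|^2+4D(X)\quad\text{s.t. } a^T(w-\theta b)\ge\sqrt{a^TXa}\quad(a\in S).$$
In the variables $(w,X^{1/2})$, the constraints are second-order cone constraints, and the objective is strictly convex with compact sublevel sets. If $u$ attains $\nu(S)$, then $(\theta b+2u,I)$ is strictly feasible. Hence, there is a unique optimal solution, and Lagrange multipliers exist. For $S=\emptyset$, the solution is $(0,I)$. The master problem involves only points that have already been generated.¹

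**Algorithm 2** (tolerance $\varepsilon>0$).

1. Set $S:=\{a^{(0)}\}$, $\ell:=0$, and $\tau:=1$.
2. While $1-\ell^2/\rho(S)^2>\varepsilon$:
   - Solve the master problem with $\theta=\ell\tau$ to obtain $w$.
   - If $\|w\|>\tau$, double $\tau$.
   - Otherwise, let $a$ solve $\mathcal M(w)$, add $a$ to $S$, and set $\ell:=\max\{\ell,\ a^Tw/\|w\|\}$.
3. Return the minimizer of $f$ over $CH(S)$ and the bound $\ell^2-1$.

The constraints force $w\ne0$, and we show in subsection 4.2 that $w\in CC(S)$. Thus, $\mathcal M(w)$ is always the subproblem of FDA at a feasible point of (P2).

### 3.3. Removing Assumption (i)

Suppose only that $CC(\mathbb Y)$ is pointed. This holds, for example, whenever $\mathbb Y\subset\mathbb R^n_+$, and it places no restriction on $W$. We now work directly with (P1), and the subproblem becomes a feasibility problem.

**Algorithm 3** (tolerance $\varepsilon>0$).

1. Set $S:=\emptyset$, $\theta:=1$, and $U:=1$.
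2. While $U-\zeta(S)^2>\varepsilon$:
   - Solve the master problem to obtain $w$.
   - If some $y\in\mathbb Y$ has $(Wy)^T(w-\theta b)<0$, add one such $Wy$ to $S$.
   - Otherwise, set $U:=\min\{U,\|w\|^2/\theta^2\}$ and then double $\theta$.
3. Return $W^{-1}\bar z$, where $\bar z$ is the projection of $b$ onto $CC(S)$, and the bound $1-U$.

## 4. Convergence Rate Guarantee

For Algorithms 1 and 2, let $S_k$ be the set of points known after $k$ subproblems, and let $\ell_k$ be the value of $\ell$ at that time. Let $z^{(k)}$ minimize $f$ over $CH(S_k)$. We write
$$\mathcal L^{(k)}:=\ell_k^2-1,\qquad g_k:=1-\ell_k^2/\rho(S_k)^2,\qquad \nu_k:=\nu(S_k)\le\nu\le n .$$

### 4.1. Convergence of Algorithm 1

**Theorem 1 (Condition-Free Convergence).** *In Algorithm 1, for all $k\ge0$,*
$$g_k\le1-\frac{\ell_k^2}{\|x^{(k)}\|^2}\le\frac{4\nu_k}{k+2}\le\frac{4n}{k+2}.$$
*In particular, $f(z^{(k)})-\mathcal L^{(k)}\le4R^2/(k+2)$.*

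The last bound improves both constants of FDA, applies to the sum of the two errors, and holds from the first iteration.

*Proof.* Put $t_j:=\|w^{(j)}\|$, $t_{-1}:=0$, and $\lambda_j:=(j+1)/\|a^{(j)}\|$. Let $u$ attain $\nu_k$. For $0\le j\le k$, we have $\sqrt{\nu_k}\,t_j\ge u^Tw^{(j)}\ge(j+1)(j+2)/2$. Therefore, $t_j+t_{j-1}\ge(j+1)^2/\sqrt{\nu_k}$.

Assumption (i) gives $t_j\ge t_{j-1}$. Expanding $t_j^2$ and using the definition of $\ell_k$, we obtain
$$t_j-t_{j-1}\le\frac{2\lambda_j\ell_kt_{j-1}+(j+1)^2}{t_j+t_{j-1}}\le\lambda_j\ell_k+\sqrt{\nu_k}.$$
Since $\sum_{j\le k}\lambda_j=b^Tw^{(k)}$, summing and dividing by $t_k$ gives
$$1-\frac{\ell_k}{\|x^{(k)}\|}\le\frac{(k+1)\sqrt{\nu_k}}{t_k}\le\frac{2\nu_k}{k+2}.$$
The first claim follows from $1-r^2\le2(1-r)$ and $\rho(S_k)\le\|x^{(k)}\|$. The second follows from $f(z^{(k)})-\mathcal L^{(k)}=g_k\rho(S_k)^2$ and Lemma 1. □

### 4.2. Convergence of Algorithms 2 and 3

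The following theorem is our main result.²

**Theorem 2 (Optimal Convergence).** *In Algorithm 2, after $k\ge0$ subproblems,*
$$g_k\le\frac{\nu_k/n}{\exp\big(\frac{k+1}{114\,n}\big)-1}.$$
*Hence, the algorithm stops after at most*
$$114\,n\ln\Big(1+\frac{\nu}{n\varepsilon}\Big)\le114\,n\ln\Big(1+\frac1\varepsilon\Big)$$
*subproblems. For $\varepsilon\le1$, it doubles $\tau$ at most $1+\frac12\log_2(8n/\varepsilon)$ times.*

**Theorem 3 (Pointed Cones).** *Suppose that $CC(\mathbb Y)$ is pointed, with or without Assumption (i). Algorithm 3 stops after at most $4+116\,n\ln(1+\bar\nu/(n\varepsilon))$ feasibility subproblems. Its output $z$ satisfies $1-U\le h^*\le h(z)\le1-U+\varepsilon$.*

The proofs track the value $G$ through three lemmas, none of which uses Assumption (i). We begin with the optimality conditions.

Let $(w,X)$ be optimal for $(S,\theta)$, and put $s_a:=\sqrt{a^TXa}$. There are multipliers $\lambda_a\ge0$, positive only on tight constraints, such that
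$$w=\sum_a\lambda_aa,\qquad 4(X^{-1}-I)=\sum_a\lambda_aaa^T/s_a .$$
All sums below run over the $a$ with $\lambda_a>0$. Define $p_a:=\lambda_as_a$, $E:=\sum_ap_a$, and the unit vectors $v_a:=X^{1/2}a/s_a$. Then
$$\sum_ap_av_av_a^T=4(I-X).\tag{3}$$
In particular, $X\preceq I$. If $u$ attains $\nu(S)$, it follows that $s_a\le\|a\|\le a^Tu$. Together with tightness and the trace of (3), this gives
$$E=\|w\|^2-\theta b^Tw,\qquad E\le\min\{\sqrt{\nu(S)}\,\|w\|,\ 4n\}.\tag{4}$$

Now let $X'\succ0$ and $Z:=X^{-1/2}X'X^{-1/2}$. Suppose that numbers $r_a$ satisfy $r_a\ge\sqrt{a^TX'a}/s_a=\sqrt{v_a^TZv_a}$. Using $Z-I\succeq\ln Z$, then (3), and then Jensen's inequality, we obtain
$$\begin{aligned}4D(X')-4D(X)&=4\operatorname{tr}(X(Z-I))-4\operatorname{tr}\ln Z\\&\ge-\sum_ap_av_a^T(\ln Z)v_a\ \ge\ -2\sum_ap_a\ln r_a.\end{aligned}\tag{5}$$

**Lemma 2.** *Let $(w,X)$ be optimal and $(w',X')$ feasible for $(S,\theta)$. If $c^T(w'-w)\ge\sqrt{c^TX'c}$ for some $c\ne0$, then $\|w'\|^2+4D(X')\ge G(S,\theta)+2/3$.*

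*Proof.* Put $\eta:=X^{-1/2}(w'-w)$ and $r_a:=a^T(w'-\theta b)/s_a=1+v_a^T\eta$. By feasibility, (5) applies to these $r_a$. The increase in the objective is
$$\Delta=\eta^TX\eta+2\sum_ap_a(r_a-1)+4D(X')-4D(X).$$
We bound it in two ways, using
$$\varphi(r):=2(r-1-\ln r)=2\int_1^r\frac{t-1}{t}\,dt\ge\frac{(r-1)^2}{\max\{1,r\}}.$$
First, (5), (3), and $r_a\le1+\|\eta\|$ give
$$\Delta\ge\eta^TX\eta+\sum_ap_a\varphi(r_a)\ge\eta^TX\eta+\frac{4\,\eta^T(I-X)\eta}{1+\|\eta\|}.\tag{6}$$
If $\|\eta\|\ge1$, then $\Delta\ge\|\eta\|^2\min\{1,4/(1+\|\eta\|)\}\ge1$. So assume $\|\eta\|<1$.

Second, we have $r_a\ge v_a^TZ^{1/2}v_a$ and $Z-I\succeq2(Z^{1/2}-I)$. By (3) and the equality in (5),
$$\Delta\ge\eta^TX\eta+8\operatorname{tr}(Z^{1/2}-I)-4\operatorname{tr}\ln Z=\eta^TX\eta+4\operatorname{tr}\varphi(Z^{1/2}).$$
Let $v$ be the unit vector along $X^{1/2}c$. The hypothesis says that $\sqrt{v^TZv}\le v^T\eta$. Hence, $Z^{1/2}$ has an eigenvalue at most $\|\eta\|$, and
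$$\Delta\ge\eta^TX\eta+4(1-\|\eta\|)^2.\tag{7}$$
Since $4/(1+\|\eta\|)\ge2$, the average of (6) and (7) yields $\Delta\ge\|\eta\|^2+2(1-\|\eta\|)^2\ge2/3$. □

**Lemma 3.** *Let $(w,X)$ be optimal for $(S,\theta)$, let $N\ge\nu(S)$, and let $\tau>0$ satisfy $\theta b^Tw\ge-\tau\|w\|$. Then*
$$G(S,2\theta)-G(S,\theta)\ge3\min\{\|w\|,\tau\}^2-5\min\{\tau\sqrt N,4n\}.$$

*Proof.* Denote the left side by $\Delta$, and put $t:=\|w\|$. Let $(w',X')$ be optimal for $(S,2\theta)$. Then (5) applies with $r_a:=a^T(w'-2\theta b)/s_a$, and (4) gives $\sum_ap_ar_a=w^Tw'-2(t^2-E)$. For $q>0$, we have $\ln r_a\le qr_a-1-\ln q$. Therefore,
$$\begin{aligned}\Delta&\ge\|w'\|^2-t^2-2q\,w^Tw'+4q(t^2-E)+2(1+\ln q)E\\&\ge(4q-q^2-1)t^2-(4q-2-2\ln q)E.\end{aligned}$$
The choices $q=2$ and $q=1$ give
$$\Delta\ge3t^2-5E\qquad\text{and}\qquad\Delta\ge2\theta b^Tw\ge-2\tau t.$$

If $t\le\tau$ or $4n\le\tau\sqrt N$, then $E\le\min\{\tau\sqrt N,4n\}$ by (4), and the first bound suffices. Otherwise, $t>\tau$ and we must show $\Delta\ge3\tau^2-5\tau\sqrt N$. If $3(t+\tau)\ge5\sqrt N$, then
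$$\Delta\ge3t^2-5t\sqrt N\ge3\tau^2-5\tau\sqrt N.$$
If not, then $3\tau^2-5\tau\sqrt N<-3\tau t$, and the second bound suffices. □

**Lemma 4.** *Let $0\le U\le1$. Suppose that $(S,\theta,\tau)$ is reached from a state with $S=\emptyset$ and $\tau=1$ by steps of two kinds, in any order:*

- *$K\ge1$ steps that insert a point into $S$ (possibly one already present), keep $\tau$, possibly change $\theta$, and increase $G$ by at least $2/3$;*
- *any number of steps that keep $S$ and double both $\theta$ and $\tau$, each taken when $\theta b^Tw\ge-\tau\|w\|$ and $\|w\|^2\ge U\tau^2$.*

*If $g:=U-\theta^2\zeta(S)^2/\tau^2>0$ in the final state, then $K\le114\,n\ln(1+\nu(S)/(ng))$.*

*Proof.* For the final state, put $N:=\nu(S)\ge1$ and $x:=\tau\sqrt N/(4n)$. The function $\ln(1+2\xi)-\ln(1+\xi)$ is concave and increasing for $\xi\ge0$, vanishes at 0, and exceeds $0.4$ at 1. Hence,
$$20n\min\{\xi,1\}\le50n[\ln(1+2\xi)-\ln(1+\xi)].$$
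Summing Lemma 3 over the doublings, both of its terms telescope, and we get
$$G(S,\theta)\ge\tfrac23K+U(\tau^2-1)-50n\ln(1+x).\tag{8}$$

Let $u$ attain $N$, and let $\bar z$ be as in (1). For $\sigma>0$, the pair $(\theta\bar z+\sigma u,\ \sigma^2I)$ is feasible, so
$$G(S,\theta)\le(\theta\zeta(S)+\sigma\sqrt N)^2+4n(\sigma^2-1-2\ln\sigma).\tag{9}$$
Choose $\sigma:=1/(1+x+N/n)$. We have $\theta\zeta(S)\le\tau$ because $g>0$. Also, $2\sigma\tau\sqrt N+\sigma^2N\le8n\sigma(x+N/n)=8n(1-\sigma)$. Thus,
$$\begin{aligned}G(S,\theta)-\theta^2\zeta(S)^2&\le4n(1-\sigma)^2+8n\ln(1/\sigma)\\&\le12n[\ln(1+x)+\ln(1+N/n)].\end{aligned}$$

Put $\omega:=N/(ng)\ge N/n$, so that $g\tau^2=16nx^2/\omega$. Comparing the last display with (8) gives
$$\tfrac23K\le1+12n\ln(1+\omega)+62n\ln(1+x)-16nx^2/\omega.$$
Finally,
$$\ln(1+x)\le\ln(1+\omega)+\max\{0,x-\omega\}\le\ln(1+\omega)+x^2/(4\omega),$$
and $1\le2n\ln(1+1/n)\le2n\ln(1+\omega)$. Hence, $\frac23K\le76n\ln(1+\omega)$. □

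**Completing the Proof of Theorem 2.** Consider a step that solves $\mathcal M(w)$, obtains $a$, and raises $\ell$ to $\ell'\ge\ell$. Let $(w',X')$ solve the new master problem, in which $\theta'=\ell'\tau\ge\theta$. Every point of $\mathcal A$ has inner product 1 with $b$, so $(w',X')$ is feasible for the old master problem. Moreover, $a^Tw\le\ell'\|w\|\le\theta'$, and hence $a^T(w'-w)\ge\sqrt{a^TX'a}$. By Lemma 2, $G$ increases by at least $2/3$. The same holds for inserting $a^{(0)}$ into the empty set, where $w=0$ and $\theta=0$.

At a doubling, $\|w\|>\tau$, and $b^Tw\ge0$ because $w\in CC(S)$. If $g_k>0$, Lemma 4 applies with $U=1$, $K=k+1$, and $g=g_k$. This proves the rate. Subproblem $k+1$ is solved only if $g_k>\varepsilon$, which gives the stated count.

To count the doublings, note from (4) that
$$\|w\|^2-E=\theta b^Tw\le\theta\zeta(S)\|w\|\le\tfrac12(\theta^2\zeta(S)^2+\|w\|^2).$$
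At a doubling, it follows that $\varepsilon\tau^2<\tau^2-\theta^2\zeta(S)^2\le2E\le8n$. □

**Completing the Proof of Theorem 3.** When no point $y$ is found, $z^Tw\ge\theta b^Tz$ for all $z\in CC(W\mathbb Y)$. Therefore, $\|w\|\ge\theta\zeta(W\mathbb Y)$. By (1), we always have $1-U\le h^*\le1-\zeta(S)^2$, which proves the claim about the output.

When $a=Wy$ is added, the old and new master solutions satisfy $a^T(w'-w)\ge\sqrt{a^TX'a}$, so Lemma 2 applies. Consider any time at which the loop test finds a gap larger than $\varepsilon$. We use Lemma 4 with $\tau=\theta$ and the current $U$; its doubling conditions hold because $\|b\|=1$ and $U$ never increases. Thus, at most $114\,n\ln(1+\bar\nu/(n\varepsilon))$ points have been added so far.

By (9) with $\sigma=1$, we have $\|w\|\le\theta\zeta(S)+\sqrt{\bar\nu}$. After a doubling from $\theta\ge1$, the gap is therefore at most $2\sqrt{\bar\nu}/\theta+\bar\nu/\theta^2\le3\bar\nu/\theta$, and it never increases. So the number of doublings so far is at most
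$$\log_2(6\bar\nu/\varepsilon)\le3+2n\ln(1+\bar\nu/(n\varepsilon)),$$
where we use $1+t\le(1+t/n)^n$. Adding one for the last pass through the loop completes the proof. □

## 5. Worst-Case Instances

We first show that the counts in Theorems 2 and 3 are optimal up to an absolute constant. We then show that the algorithm of FDA satisfies no comparable guarantee. In both constructions, we normalize $\hat z$ only at the end.

### 5.1. When Any Deterministic Method Is Allowed

Let $\mathcal I(n,\nu_0)$ be the class of instances in $\mathbb R^n$ with $W=I$ and $\bar\nu\le\nu_0$. When $\nu_0\le n$, we also require Assumption (i). A method receives $\hat z$ and one point of $\mathbb Y$. It may solve subproblems $\mathcal M(w)$ or $\min_{y\in\mathbb Y}c^Ty$, with no control over ties. It must return a feasible point of (P1) on every instance of the class.

**Theorem 4.** *Let $n\ge4$, $\nu_0\ge2$, and $k\ge1$. For every deterministic method that solves at most $k$ subproblems, there is an instance in $\mathcal I(n,\nu_0)$ on which its output $z$ satisfies*
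$$h(z)-h^*\ge\frac{\beta}{113},\qquad\text{where }\ \beta:=\min\Big\{1,\ \frac{\nu_0/n}{e^{91k/n}-1}\Big\}.$$
*Thus, accuracy $\varepsilon<1/113$ requires at least $\frac n{91}\ln\big(1+\frac{\nu_0}{113n\varepsilon}\big)$ subproblems.*

By (2), the same lower bound holds for the relative gap.

*Proof.* We start with a construction in the plane. A *state* is a pair $(j,t)$, initially $(0,0)$. With $\delta:=4^{-j}$, its triangle has the vertices
$$p^0:=(0,1),\qquad p^{\pm}:=\tfrac\delta2\,(\pm1,\ \mp t-\delta/4).$$
When $p^\pm$ is revealed, the state becomes $(j+1,\ t\pm3\delta/4)$. We always have $|t|\le1-\delta$, so the triangle lies in the unit disk. It contains the origin, since the midpoint of $p^+$ and $p^-$ is $(0,-\delta^2/8)$.

Successive triangles are nested. Indeed, in the coordinates $(2p_1/\delta,\ 2(p_2+tp_1)/\delta^2)$, the old vertices are $(0,2/\delta^2)$ and $(\pm1,-1/4)$. The two new vertices have first coordinate $\pm1/4$ and second coordinate $-13/64$ or $11/64$.

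Let $(j^*,t^*)$ be the final state. If $p^\pm$ was revealed in state $(j,t)$, then $\pm(t^*-t)\ge3\delta/4-\delta/4=\delta/2$. Hence, that point satisfies $p_2+t^*p_1\ge\delta^2/8\ge16^{-j^*}$. Also, $p^0$ satisfies $p_2+t^*p_1=1$. Since $|t^*|\le1$, every convex combination $\bar p$ of $p^0$ and the revealed points has
$$\|\bar p\|^2\ge256^{-j^*}/2.\tag{10}$$

We next combine $m:=\lfloor(n-1)/3\rfloor\ge n/6$ copies of this construction. Take orthonormal vectors $e_0,\dots,e_m$. Take linear isometries $J_1,\dots,J_m$ from $\mathbb R^2$ onto planes orthogonal to each other and to these vectors. Set $\alpha^2:=(\min\{\nu_0,n\}-1)/2$ and $\Lambda^2:=\max\{1,\nu_0/n\}$, and define
$$y(i,p):=e_0+\alpha(e_i+\Lambda J_ip)\quad(\|p\|\le1),\qquad \hat z:=\frac1m\sum_{i=1}^my(i,0).$$
These points satisfy $e_0^Ty=1$ and $\|y\|^2\le1+\alpha^2(1+\Lambda^2)\le\nu_0$. The vector $u=\sqrt{\nu_0}\,e_0$ shows that any finite set of them has $\bar\nu\le\nu_0$. If $\nu_0\le n$, then $\Lambda=1$ and Assumption (i) holds. Furthermore, $\hat z^Ty=\|\hat z\|^2=1+\alpha^2/m\le7/2$ for every such point. The two types of subproblem therefore coincide.

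Give the method the point $y(1,p^0)$. Answer each query with a minimizer among the points already given and the $3m$ points $y(i,p)$, where $p$ is a vertex of the current triangle of copy $i$. If the answer is one of the current points $y(i,p^\pm)$, update the state of copy $i$.

Let $\mathbb Y_0$ consist of all points given to the method, and let $\mathbb Y_1:=\mathbb Y_0\cup\{y(i,0):1\le i\le m\}$. The triangles are nested and contain the origin, so every answer is correct for both sets. The output must therefore lie in $CC(\mathbb Y_0)$, whereas $h^*=0$ for $\mathbb Y_1$.

Any $z\in CH(\mathbb Y_0)$ has the form $\sum_i\pi_iy(i,\bar p_i)$, where $\pi$ is a probability vector with at most $k+1$ nonzero entries and each $\bar p_i$ satisfies (10) for its copy. Then
$$\|z-\hat z\|^2=\alpha^2\sum_i\big[(\pi_i-1/m)^2+\Lambda^2\pi_i^2\|\bar p_i\|^2\big].$$
We claim that this is at least $\beta/32$. Note that $\alpha^2\ge\min\{\nu_0,n\}/4$ and $\alpha^2\Lambda^2\ge\nu_0/4$.

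If $k+1\le m/2$, then $\sum_i(\pi_i-1/m)^2\ge\frac1{k+1}-\frac1m\ge\frac1{4k}$. This gives $\|z-\hat z\|^2\ge\min\{1,\nu_0/k\}/16\ge\beta/16$.

Otherwise, $k\ge m/4\ge n/24$. At least $m/2$ copies have $j^*\le2k/m$. With $d:=\Lambda^2\,256^{-2k/m}/2$, each of them contributes at least
$$\min_\pi\,[(\pi-1/m)^2+d\pi^2]=\frac{d}{m^2(1+d)}$$
to the sum. Hence, $\|z-\hat z\|^2\ge\alpha^2\min\{1,d\}/(4m)$. If $d>1$, then $\nu_0>n$ and $\alpha^2\ge m$, so this is at least $1/4$. If $d\le1$, it is at least $\frac{\nu_0}{32n}e^{-67k/n}$, and $e^{67k/n}\le e^{91k/n}-1$ because $k\ge n/24$. This proves the claim.

After normalization, every feasible point of (P2) for $\mathbb Y_0$ has $f\ge\beta/112$. Every point on its ray has $h\ge f/(1+f)\ge\beta/113$. □

### 5.2. When the Points Are Binary

The related minimum-norm-point method of Wolfe can take exponentially many steps to find an exact solution (De Loera et al. 2020). The next result concerns constant accuracy, within the binary class treated in the second part of Theorem 3 of FDA.

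**Theorem 5.** *Let $s\ge2$ and $n=(s+2)(s+3)/2$. There is an instance with $W=I$, $\mathbb Y\subseteq\{0,1\}^n$, and $\hat z\in(0,1]^n$, together with a starting point, on which the algorithm of FDA has error at least $1/5$ in both (P1) and (P2) at every iteration $k\le2^s$. This holds however ties are broken.*

By Theorem 1 and (2), Algorithm 1 has error below $1/5$ in (P1) after $20n$ iterations.

*Proof.* Suppose that the algorithm of FDA has generated $S\subseteq\mathbb Y$. Its current point is a positive multiple of the projection $\bar z$ of $\hat z$ onto $CC(S)$. It therefore next selects a minimizer of $r(y):=y^T\bar z/y^T\hat z$.

We identify binary vectors with their supports and put $\xi(y):=y^T\hat z/|y|$. If $\mathcal D\subseteq S$ consists of disjoint sets, the candidate $\bar z=\sum_{y\in\mathcal D}\xi(y)y$ has $r=1$ on $\mathcal D$. By the optimality conditions for projection, it is the projection provided that $r\ge1$ on all of $S$.

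The coordinates are $c_i$ and $d_i$ for $0\le i\le s$, together with $\mu_{00}$ and $\mu_{ji}$ for $1\le i\le j\le s$. Let $B:=25s^2$. The target equals $B^{s+1}$ at $c_0$ and $d_0$, and 1 at every $\mu$-coordinate. For $i\ge1$, it equals $B^i$ at $c_i$ and $(2s+1-i)B^i$ at $d_i$.

For $0\le t<2^s$, let $t_1,\dots,t_s$ be the bits of $t$, lowest first. The *level* of $t\ge1$ is the smallest $i$ with $t_i=1$. The set $\mathbb Y$ consists of:

- the singletons $\{c_i\}$, $0\le i\le s$;
- the point $y^\star:=\{c_0,d_0,\mu_{00}\}$;
- the starting point $y^0:=\{\mu_{00},\mu_{11},\dots,\mu_{ss}\}$;
- for each $t\ge1$ of level $i$, the point $y^t:=\{c_i,d_i\}\cup\{\mu_{ij}:1\le j\le i\}\cup\{\mu_{ji}:j>i,\ t_j=0\}$.

A point $y$ of level $i$ has $3\le|y|\le s+2$. Hence,
$$y^T\hat z=(2s+2-i)B^i+|y|-2\le(2s+2)B^i,\qquad B^i\le\xi(y)\le sB^i .$$

The first $s+1$ iterations add the singletons, because the missing singletons are the only points with $r=0$. We show by induction that the algorithm then adds $y^1,y^2,\dots,y^{2^s-1}$ in this order.

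Suppose that $S$ consists of the singletons and $y^0,\dots,y^t$. Let $t[i]$ be $t$ with the bits below $i$ cleared. Let $\mathcal D$ contain $\{c_0\}$, the sets $\{c_i\}$ with $t_i=0$, and the sets $y^{t[i]}$ with $t_i=1$. If $t=0$, let it also contain $y^0$. These sets are disjoint. In particular, for $j>i$, the sets $y^{t[i]}$ and $y^{t[j]}$ could share only $\mu_{ji}$, which $y^{t[i]}$ omits because $t_j=1$.

Form $\bar z$ from $\mathcal D$, and consider a point $y^u$ of level $i$.

(a) If $u_j=0$ and $t_j=1$ for some $j>i$, then $y^u$ meets $y^{t[j]}$. Hence, $r(y^u)\ge B/(2s+2)\ge1$.

(b) If $t_i=1$, then $y^u$ shares $c_i$ and $d_i$ with $y^{t[i]}$. Hence, $r(y^u)\ge1/(s+1)$.

(c) If neither case applies, then $(y^u)^T\bar z$ equals $B^i+1$ for $t=0$, and $B^i+\sum_{j<i,\,t_j=1}\xi(y^{t[j]})$ for $t\ge1$. This number is the same for all such $u$ of level $i$, and it lies in $[B^i,\ B^i+2sB^{i-1}]$. Hence, $r(y^u)$ is within $2/B$ of $1/(2s+2-i)$.

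If $1\le u\le t$ and $y^u\notin\mathcal D$, the highest bit at which $u$ and $t$ differ puts $y^u$ in case (a). The singletons and $y^0$ also have $r\ge1$, either by membership in $\mathcal D$ or by the lower bound on $\xi$. Thus, $\bar z$ is the projection. Moreover, $r(y^\star)>1/3\ge1/(s+1)$.

Now let $t<2^s-1$, and let $i$ be the position of its lowest zero bit. The numbers $\frac1{2s+1},\frac1{2s},\dots,\frac1{s+1}$ are more than $4/B$ apart. The minimum of $r$ is therefore attained in case (c) at level $i$. Among those points, $y^{t+1}$ has strictly the most elements, and hence the largest denominator. It is the unique minimizer, which completes the induction.

We finally measure squared distances in units of $B^{2s+2}$. Throughout these iterations, $\bar z$ vanishes at $d_0$, so $h\ge1$. The entries of $\hat z$ other than $c_0$ and $d_0$ have squares summing to at most $10s^2/B^2<0.01$. Thus, $\|\hat z\|^2\le2.01$, and the feasible point $\frac12B^{s+1}(\{c_0\}+y^\star)$ has $h\le0.51$. The normalized error in (P1) is at least $0.49/2.01>1/5$. The error in (P2) is no smaller, since $\|z\|^2-\rho^2\ge1/\rho^2-1/\|z\|^2$. □

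## 6. Conclusions

Under the assumption of FDA, NNLS with implicit points can be solved to a certified relative gap $\varepsilon$ with $O(n\ln(1+1/\varepsilon))$ subproblems, independently of the target, the weights, and the number and size of the points. For $n\ge4$, $\nu\ge2$, and $\varepsilon<1/113$, the deterministic complexity is of order $n\ln(1+\nu/(n\varepsilon))$. The same order, with $\bar\nu$ in place of $\nu$, holds for (P1) over all pointed cones. We have not optimized the constants or tested the algorithms numerically, and cones that contain a line are not covered.

## Endnotes

1. We assume that the master problem is solved exactly, as FDA do for their quadratic program. It is a convex determinant-maximization problem of size polynomial in $n$ and $|S|$, and it is more expensive than their quadratic program.

2. The bounds on $g_k$ in Theorems 1 and 2 do not use the optimality of the returned points; optimality serves only to ensure $\ell_k\le\rho$. If each subproblem is solved within a factor $\gamma\ge1$, these bounds still hold, and $\ell_k/\gamma\le\rho$.

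## References

Crammer K, Mohri M, Pereira F (2009) Gaussian margin machines. *Proc. AISTATS*.

Dadush D, Hojny C, Huiberts S, Weltge S (2022) A simple method for convex optimization in the oracle model. *Proc. IPCO*. arXiv:2011.08557.

De Loera JA, Haddock J, Rademacher L (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.* 49(1):138–169.

Diakonikolas J, Li C, Padmanabhan S, Song C (2022) A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808.

Fattahi A, Dasu S, Ahmadi R (2019) The weighted nonnegative least-squares problem with implicitly characterized points. *Oper. Res.* doi:10.1287/opre.2018.1793.

Garg N, Könemann J (2007) Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.* 37(2):630–652.

Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proc. ICML*.

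Lacoste-Julien S, Jaggi M (2015) On the global linear convergence of Frank-Wolfe optimization variants. *Proc. NIPS*.

Locatello F, Tschannen M, Rätsch G, Jaggi M (2017) Greedy algorithms for cone constrained optimization with convergence guarantees. *Proc. NIPS*. arXiv:1705.11041.

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Novikoff ABJ (1962) On convergence proofs on perceptrons. *Proc. Sympos. Mathematical Theory of Automata* 12:615–622.

Optimal oracle complexity across all dimensions with quadratic work per iteration (2026). Preprint, arXiv:2612.37288.

Tarasov SP, Khachiyan LG, Erlikh II (1988) The method of inscribed ellipsoids. *Soviet Math. Dokl.* 37:226–230.

Vaidya PM (1996) A new algorithm for minimizing convex functions over convex sets. *Math. Programming* 73:291–341.
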